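# A short proof of Freund's bounds on the complexity of boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of [Fre92], which bounds the resources needed to turn a weak PAC learner into a strong one. Our booster multiplies the odds of accepting an example by one simple factor per stage, and skips any stage that exhausts its budget of examples. Its accuracy follows from $\ln(1+z)\le z$ and Markov's inequality. It needs no binomial weights, no Bregman projections and no estimate of the acceptance rate. The sample bound comes out smaller than that of [Fre92] by a factor of $\log(1/\epsilon)$. The original statement leaves its accounting of time and space implicit, and we state the conventions under which we prove it.

## 1 INTRODUCTION

In Valiant's PAC model [Val84], a learner receives examples $(x,c(x))$. The point $x$ is drawn from an unknown distribution $P$ on a domain $X$, and the target $c:X\to\{-1,+1\}$ belongs to a known class $\mathbf C$. A strong learner finds, with probability $1-\delta$, a hypothesis of error at most $\epsilon$. A weak learner [KV89] need only reach error $1/2-\gamma$. Schapire [Sch90] showed that a weak learner can be "boosted" into a strong one, and Freund [Fre90] did this with one majority vote over $O(\gamma^{-2}\log(1/\epsilon))$ weak hypotheses.

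Freund's theorem in [Fre92] keeps this number of hypotheses, with a sample nearly linear in $1/\epsilon$ and memory nearly logarithmic in $1/\epsilon$. The difficulty is to have all three at once. The memory bound rules out running AdaBoost [FS97] on a stored sample of size $1/\epsilon$. The booster instead *filters* a stream of examples, and it cannot afford to wait for a filter that accepts much less than an $\epsilon$ fraction of them.

The proof in [Fre92], developed further in [Fre95], uses binomial acceptance probabilities and a potential made of binomial tails. It analyzes two different boosters, one efficient in $\gamma$ and one in $\epsilon$, and composes them.

The simplest later route known to us is that of Kale [Kal07] and of Barak, Hardt and Kale [BHK09]. They start every point at weight $\epsilon$, update multiplicatively, and project back onto the measures of density at least $\epsilon$. Their proof uses Bregman's Pythagorean inequality, a regret bound, and a characterization of the projection. On a stream it also needs a search for the projection by sampling, which costs further powers of $1/\gamma$, and a bound on the accumulated approximation error. Abbas et al. [ACNW25] project less often, but still project.

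Here we show that the density need not be controlled, or even measured:

*Start the odds of acceptance at $\epsilon$, give them a fixed upward drift, and skip the stages that run out of examples. The majority vote then has error at most $\epsilon$.*

The ingredients are known.

- Abandoning a stage with a low acceptance rate, and charging the loss to a potential, is the central idea of [Fre92].
- The logistic potential and its one-step bound are as in Collins, Schapire and Singer [CSS02]. Bradley and Schapire [BS07] used them for filtering.
- A fixed drift appears in Servedio's SmoothBoost [Ser03].
- The starting value $\epsilon$ comes from [Kal07, BHK09], which already attain the same order of acceptance rate and number of stages as we do.

The bounds of [BS07] and [Ser03] on the number of stages are of order $1/(\epsilon\gamma^2)$. Our contribution is the combination of these ingredients and its brief analysis, Lemma 2.

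## 2 THE BOOSTING ALGORITHM

The *edge* of a hypothesis $h$ under a distribution $Q$ is $E_Q[ch]$, which is one minus twice its error. Expectations without a subscript are over $x\sim P$.

The algorithm `Boost` is given $\epsilon$ and a learner $W$ that requests at most $M$ examples and aims at edge $\theta\in(0,1]$. It sets

$$k=\left\lceil \frac{4(1+\ln(1/\epsilon))}{\theta^2}\right\rceil,\qquad u_0\equiv\epsilon,$$

and does the following in stages $i=0,\dots,k-1$.

1. Run $W$. To answer a request, draw examples until one is accepted, accepting $x$ with probability
$$\alpha_i(x)=\frac{u_i(x)}{1+u_i(x)}.$$
2. Allow at most $\lceil 8M/\epsilon\rceil$ draws in the whole stage. If they suffice, let $h_i$ be the output of $W$. Otherwise *skip* the stage by setting $h_i\equiv0$.
3. Define
$$u_{i+1}(x)=u_i(x)\bigl(1+\theta^2-\theta\,c(x)h_i(x)\bigr).\tag{1}$$

The output is $H=\operatorname{sign}(h_0+\dots+h_{k-1})$, with ties resolved as $+1$.

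The factor in (1) is always positive. Only the hypotheses are stored: the odds $u_i(x)$ of a labeled example are computed from them when the example arrives.

## 3 PERFORMANCE OF THE ALGORITHM

**Theorem 1 (Freund)** *Suppose that $A$ learns $\mathbf C$ under every distribution to error $1/2-\gamma$, with failure probability at most $\delta_0$, where $0<\gamma<1/2$ and $0<\delta_0<1$. Let $A$ use $m$ examples, time $t$ and space $v$, and let its hypotheses have size $v'$ and evaluation time $t'$. For $0<\epsilon\le1/3$ and $0<\delta<1$, put*

$$L=\ln\frac1\epsilon,\qquad \Lambda=\ln\frac1\delta+\ln\frac1\gamma+\ln\ln\frac1\epsilon,\qquad R=\left\lceil\frac{\Lambda}{\ln(1/\delta_0)}\right\rceil .$$

*Then $\mathbf C$ can be learned to error $\epsilon$, with failure probability at most $\delta$, using*

- *$O(mRL^2/(\epsilon\gamma^2))$ examples,*
- *time $O(tRL^2/(\epsilon\gamma^2))$,*
- *space $O(vRL/\gamma^2)$, and*
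- *a final hypothesis of size $O(v'L/\gamma^2)$ and evaluation time $O(t'L/\gamma^2)$.*

We prove the first two bounds with $L$ in place of $L^2$. Numbers, arithmetic operations and biased coin flips have unit cost. Three other points are left implicit in [Fre92], and we read them as follows.

**Reliability.** The quotient in $R$ counts runs of $A$ per stage, so we have rounded it up. We also take $\ln(1/\delta_0)=O(m)$, which gives $\Lambda=O(mR)$. This is automatic if $\delta_0$ is bounded away from zero.

It is also automatic for every non-trivial class, meaning one with two concepts that agree at a point $a$ and differ at a point $b$. Under the uniform distribution on $\{a,b\}$, the learner sees only $a$ with probability at least $2^{-m}$. For one of the two targets it then errs at $b$ with probability at least $1/2$. Hence $\delta_0\ge2^{-m-1}$.

**Time.** The time bound does not contain $t'$, although the filter of [Fre92], like ours, evaluates all earlier hypotheses on each example. So the bound does not charge for these evaluations, or for the constant amount of arithmetic accompanying each. We count them separately and show that there are

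$$O\bigl(mRL\,\gamma^{-4}\,(L/\epsilon+R)\bigr)\tag{2}$$

of them. If they are charged, both algorithms acquire a term in $\gamma^{-4}$. With all parameters but $\epsilon$ fixed, our total time is then still $O(\epsilon^{-1}L^2\log L)$, the rate announced in [Fre92].

**Space.** We take $v$ to include room for the sample given to $A$ and for its output. Room for the sample matters only in Section 5, which treats the case

$$m<m_0:=\gamma^{-2}\ln(e/\delta_0).$$

If $m<m_0$ and $A$ is a streaming algorithm too small to hold its own sample, we prove less than the literal statement. Either $m$ and $t$ must be increased by $m_0$ (Section 4), or $v$ must be increased by the size of $m$ examples (Section 5). The testing of hypotheses invoked in [Fre92] also has a cost of the first kind, which is not counted there.

## 4 THE PROOF

The proof uses the potential

$$\Phi_i=E[\ln(1+u_i)].$$

The drift $\theta^2$ in (1) raises the potential, and a hypothesis of edge $\theta$ cancels the rise. In a skipped stage nothing cancels it, but the rise is proportional to the acceptance rate, which is then small.

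Let $p_i=E[\alpha_i]>0$ be the acceptance rate in stage $i$. Let $P_i$ be the distribution of an accepted example, which has density $\alpha_i/p_i$ with respect to $P$. Call stage $i$ *good* if

$$E[\alpha_i\,c\,h_i]\ \ge\ \theta\,(p_i-\epsilon/4).\tag{3}$$

This holds if $h_i$ has edge at least $\theta$ under $P_i$. It also holds if the stage is skipped and $p_i\le\epsilon/4$.

**Lemma 2** *If all stages are good, then $H$ has error at most $\epsilon$.*

**Proof:** By (1),

$$1+u_{i+1}=(1+u_i)\bigl(1+\alpha_i(\theta^2-\theta c h_i)\bigr).$$

Take logarithms and expectations, and apply $\ln(1+z)\le z$ and then (3):

$$\Phi_{i+1}-\Phi_i\ \le\ \theta^2p_i-\theta E[\alpha_i c h_i]\ \le\ \epsilon\theta^2/4 .$$

Since $\Phi_0\le\epsilon$, we obtain

$$\Phi_k\le\epsilon\,(1+k\theta^2/4).\tag{4}$$

Now suppose that $H(x)\ne c(x)$. Each vote that is right at $x$ can be paired with its own wrong vote. Through (1), such a pair multiplies the odds of $x$ by

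$$(1+\theta^2-\theta)(1+\theta^2+\theta)=1+\theta^2+\theta^4\ge e^{\theta^2}.$$

Every unpaired stage is wrong or skipped, and multiplies the odds by at least $1+\theta^2\ge e^{\theta^2/2}$. Thus $u_k(x)\ge\epsilon\, e^{k\theta^2/2}$, and by the choice of $k$,

$$\ln(1+u_k(x))\ \ge\ k\theta^2/2-\ln(1/\epsilon)\ \ge\ 1+k\theta^2/4 .$$

By (4) and Markov's inequality, such points have probability at most $\epsilon$. ∎

The rest of the proof uses two standard tail bounds, which are our only outside results.

- *Chernoff's bound* [AV79]: a binomial variable of mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- *Hoeffding's bound* [Hoe63]: the average of $\ell$ independent $\{0,1\}$ variables deviates from its mean by at least $a$ in a given direction with probability at most $e^{-2\ell a^2}$.

**Lemma 3** *Suppose that in each stage, whatever the earlier history, $W$ run on independent examples from $P_i$ would achieve edge at least $\theta$ under $P_i$ with probability at least $1-\beta$. Then $H$ has error at most $\epsilon$ with probability at least $1-k(\beta+e^{-M/4})$.*

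**Proof:** Condition on the history before stage $i$, and imagine the draws continuing past the budget. The accepted examples are independent with distribution $P_i$. The stage can fail to be good in only two ways.

First, the hypothesis that $W$ would produce from these examples may have edge less than $\theta$. This has probability at most $\beta$.

Second, we may have $p_i>\epsilon/4$ while fewer than $M$ of the first $\lceil8M/\epsilon\rceil$ draws are accepted. The expected number accepted is then at least $2M$, so this has probability at most $e^{-M/4}$.

Sum over the stages and apply Lemma 2. ∎

**Proof of Theorem 1 for $m\ge m_0$:** Run `Boost` with $\theta=\gamma$, so that $k=O(L/\gamma^2)$. We obtain $W$ by repeating and testing, as in [HKLW91]. Put

$$r=\left\lceil\frac{\ln(4k/\delta)}{\ln(1/\delta_0)}\right\rceil,\qquad \ell=\left\lceil\frac{8}{\gamma^2}\ln\frac{8kr}{\delta}\right\rceil,\qquad M=rm+\ell .$$

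The learner $W$ runs $A$ independently $r$ times. It returns the candidate that makes the fewest mistakes on $\ell$ further examples.

Some candidate has error at most $1/2-\gamma$, except with probability $\delta_0^r\le\delta/(4k)$. All $r$ observed error rates are within $\gamma/4$ of the true ones, except with probability $2re^{-\ell\gamma^2/8}\le\delta/(4k)$. When both events hold, the winner has error at most $1/2-\gamma/2$, that is, edge at least $\gamma$. So Lemma 3 applies with $\beta=\delta/(2k)$. Since also $e^{-M/4}\le\delta/(2k)$, the total failure probability is at most $\delta$.

We have $r=O(R)$ and $\ell=O((\Lambda+R)/\gamma^2)=O(m_0R)$. Hence $M=O((m+m_0)R)=O(mR)$, and the resources are as follows.

- The number of examples drawn is at most $k\lceil8M/\epsilon\rceil=O(mRL/(\epsilon\gamma^2))$.
- There are at most $kr$ runs of $A$. As $m\le t$, the runs and draws take time $O(tRL/(\epsilon\gamma^2))$.
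- There are at most $k$ evaluations per draw and $kr\ell$ in the tests, which is within (2).
- Memory holds $k$ hypotheses, $r$ candidates with their counters, one example and the workspace of $A$. This is $O(v(k+r))=O(vRL/\gamma^2)$.
- The output is a majority of at most $k$ hypotheses of $A$. ∎

## 5 WEAK LEARNERS WITH VERY SMALL SAMPLES

When $m<m_0$, the tests above can use more examples than the runs of $A$. To remove this cost, we first reach error $1/4$ on a stored sample, where candidates can be compared without new examples. Boosting on a stored sample is due to [Fre90], and passing through a constant error is due to [Fre92]. The counting argument is a variant of the sample compression argument of [LW86].

Given $0<\beta<1$, put

$$k_0=\left\lceil\frac{4(1+\ln16)}{\gamma^2}\right\rceil,\qquad r=\left\lceil\frac{\ln(4k_0/\beta)}{\ln(1/\delta_0)}\right\rceil,\qquad M_0=rm+\left\lceil4\ln\frac{4k_0}{\beta}\right\rceil,$$

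and let $T=128k_0M_0$ and $N=192T$.

The learner $W'$ stores a list of $N$ examples. It runs `Boost` on the uniform distribution over the list, with target error $1/16$, $\theta=\gamma$ and $M=M_0$. This takes $k_0$ stages and at most $T$ draws from the list. In stage $i$, the learner used by `Boost` runs $A$ independently $r$ times and keeps the candidate of largest edge under $P_i$. These edges are computed exactly from the list.

**Lemma 4** *Under every distribution, $W'$ achieves error at most $1/4$ with probability at least $1-\beta$.*

**Proof:** By Lemma 3, the output errs on at most $N/16$ entries of the list, except with probability $k_0(\delta_0^r+e^{-M_0/4})\le\beta/2$.

Choose in advance the $T$ list positions to be drawn and the internal coins of all runs of $A$. Condition on these and on the examples at those positions. The other entries, at least $N/2$ in number, remain independent examples from the underlying distribution.

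The output is now determined by at most $T$ decisions to accept or reject, together with the index of the candidate kept in each stage. It therefore lies in a family of at most $2^Tr^{k_0}\le4^T$ functions, and this family does not depend on the other entries.

Fix a member of the family whose true error exceeds $1/4$. If it makes at most $N/16$ mistakes on the list, its error rate on the other entries is at most $1/8$. By Hoeffding's bound this has probability at most $e^{-N/64}=e^{-3T}$. Summing over the family gives at most $4^Te^{-3T}\le e^{-T}\le\beta/2$. ∎

**Proof of Theorem 1 for $m<m_0$:** Run `Boost` on $W'$ with $\theta=1/2$, so that $k=O(L)$, and with $\beta=\delta/(2k)$ and $M=N$. Since $e^{-N/4}\le\beta$, Lemmas 3 and 4 give error at most $\epsilon$ with probability at least $1-\delta$.

Here $r=O(R)$ and $N=O((mR+\Lambda)/\gamma^2)=O(mR/\gamma^2)$. The resources are as follows.

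- The number of examples drawn is $O(kN/\epsilon)=O(mRL/(\epsilon\gamma^2))$.
- There are at most $kk_0r=O(RL/\gamma^2)$ runs of $A$, so the time bound follows as before.
- There are at most $kk_0$ evaluations per example drawn. Within $W'$, each candidate is evaluated once on each list entry, and the odds of the entries are stored. This adds $kk_0rN$ evaluations, and the total is within (2).
- One list, with its odds, occupies space $O(vN/m)=O(vR/\gamma^2)$. The hypotheses, candidates and workspace occupy $O(v(kk_0+r))$. Both are $O(vRL/\gamma^2)$.
- The output is a majority of majorities, containing at most $kk_0=O(L/\gamma^2)$ hypotheses of $A$. ∎

## 6 SUMMARY AND OPEN PROBLEMS

The proof rests on one comparison. The average potential ends at most $\epsilon(1+k\theta^2/4)$, while the potential of each misclassified point ends at least $1+k\theta^2/4$. This holds however many stages are skipped, so the algorithm never has to keep its acceptance rate high.

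Two questions about the accounting in Section 3 remain. Can a general booster run in time nearly proportional to $\gamma^{-2}$ when every evaluation is charged? And for a streaming weak learner with $m<m_0$, can the test examples be saved without storing a sample?
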